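# Obstructions to Memoryless Derivative-Free Descent for Complementarity Problems with Uniform $P$-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang's stationary point and level set theorems for the nonlinear complementarity problem hold for uniform $P$-functions, but his derivative-free method requires monotonicity. We ask whether some other continuous direction $d(x,F(x))$, fixed in advance, serves all uniform $P$-functions, and give two negative answers in every dimension $n\ge3$. First, suppose $d$ satisfies a local sign condition shared by the standard derivative-free directions. Then there is a $C^\infty$, Lipschitzian uniform $P$-function for which the flow, and every iteration with sufficiently small steps, stays away from the solution for an open set of initial points. Second, suppose only that $d$ is semialgebraic (or o-minimal) in its second argument. Then there is a continuous uniform $P$-function, locally Lipschitzian except possibly at the solution, for which no merit function decreases along $d$. The first obstruction is global: we give one fixed direction that is locally convergent for all Lipschitzian uniform $P$-functions. With time-dependent weights, a similar flow converges globally on this class.

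**Mathematics Subject Classifications (2020).** 90C33, 90C56, 34D23.

**Key words:** Nonlinear complementarity problem, merit function, derivative-free method, uniform $P$-function.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

We call $F$ a *uniform $P$-function* with modulus $\lambda>0$ if

$$\max_i\,(x_i-x_i')(F_i(x)-F_i(x'))\ge\lambda\|x-x'\|^2\quad\text{for all }x,x',$$

where $\|\cdot\|$ is the Euclidean norm. In this case (1) has exactly one solution [13].

Put $\phi(a,b)=\frac12(\sqrt{a^2+b^2}-a-b)^2$ and $Q(x)=\sum_i\phi(x_i,F_i(x))$. Geiger and Kanzow [6] minimize $Q$ along the direction

$$d_i=-\nabla_b\phi(x_i,F_i(x)),\qquad i=1,\dots,n, \tag{2}$$

which uses no derivatives of $F$. The following facts can be found in Jiang [9].

**PROPOSITION 1.** *Let $F$ be continuously differentiable.*

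*(i) If $F$ is a uniform $P$-function, then $Q$ has compact level sets and each stationary point of $Q$ solves the NCP.*

*(ii) If $F$ is monotone, then (2) is a descent direction for $Q$ at each nonsolution. With the line search of [9], all accumulation points of the iterates solve the NCP.*

Part (ii) has since been extended to locally Lipschitzian functions [3], and to other merit functions and directions [1, 10, 20], under monotonicity or strong monotonicity. The statement on stationary points holds even for $P_0$-functions [2]. It is natural to ask whether a better direction and a better merit function would close this gap.

Call a continuous map $d:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ a *rule*. A *trajectory* is a solution of

$$\dot x=d(x,F(x)). \tag{3}$$

Suppose the NCP has a unique solution $x^*$. We say that $d$ is a *descent rule for $F$* if some continuous function $\Theta\ge0$, vanishing exactly at $x^*$, strictly decreases along every trajectory that avoids $x^*$. The merit function $\Theta$ may depend on $F$ in any way.

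For example, (2) is a descent rule for every continuous strongly monotone $F$ that is locally Lipschitzian away from $x^*$. Indeed, along a trajectory that avoids $x^*$, Lemma 4 of [9] gives, almost everywhere,

$$\frac{d}{dt}Q(x)=-\sum_i\nabla_a\phi\,\nabla_b\phi-\dot x^T\frac{d}{dt}F(x)<0 .$$

The closest earlier results that we know concern price adjustment. Samuelson [16] showed that $\dot x=-Mx$ can be unstable for a $P$-matrix $M$. Fisher and Fuller [4] and McFadden [11] showed that widely separated speeds, chosen for the given problem, restore stability. Saari and Simon [15] and Hart and Mas-Colell [8] proved impossibility theorems for smooth mechanisms in general economies and games. Samuelson's obstruction is local, and it disappears when the speeds may depend on $(x,F(x))$, as we shall see.

In this note, we construct obstructions that survive such dependence when $n\ge3$. Section 2 treats all rules that satisfy a local sign condition, and traps each of them with a smooth Lipschitzian uniform $P$-function. Section 3 replaces the sign condition by a tameness assumption. It shows that no tame rule is a descent rule for all continuous uniform $P$-functions that are locally Lipschitzian away from the solution. Section 4 shows that the obstruction of Section 2 cannot be detected locally. It also shows that this obstruction is removed by a clock, by known bounds on the constants of $F$, or by taking $n=2$. Methods that store past values or sample $F$ to form a direction are outside our scope.

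## 2. The Cycling Example

A rule satisfies the *sign condition* at a point $\bar x>0$ if, for some $\rho>0$,

$$y_id_i(x,y)\le0\quad\text{for all } i,\ \ \|x-\bar x\|_\infty\le\rho,\ \ \|y\|_\infty\le\rho, \tag{4}$$

and $d(\bar x,y)\ne0$ for $0<\|y\|_\infty\le\rho$.

Direction (2), the implicit Lagrangian direction of [21], and the direction $-\min(x,y)$ all satisfy this condition. The speeds $|d_i|$ may depend on all of $(x,y)$, and individual speeds may vanish on open sets. By continuity, (4) implies that $d_i(x,y)=0$ when $y_i=0$.

Fix such a rule, with $n\ge3$. For $w\in\mathbb R^3$ with $\|w\|_\infty\le\rho$, let $g(w)$ consist of the first three components of $d(\bar x,(-w,0))$. The other components vanish, so $g(w)\ne0$ for $w\neq0$.

Let $v_1,v_2,v_3$ be the unit vectors of $\mathbb R^3$ and put $v_{k+3}=-v_k$, with $k$ read modulo 6. For any $w\in\mathbb R^3$ write $w_k=v_k^Tw$. Then $w_kg_k(w)\ge0$, and $g_k(w)=0$ when $w_k=0$.

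We shall make the iterates move in the directions $v_1,\dots,v_6$ in turn. This cycle is familiar from negative feedback oscillators [7] and from pivoting on $P$-matrices [17]. The difficulty here is to pass from one direction to the next when the speeds are arbitrary.

Write the points of the quadrant spanned by $v_k,v_{k+1}$ as $\alpha v_k+\beta v_{k+1}$. A *staircase* from $av_k$ to $bv_{k+1}$ is given by numbers

$$a=\alpha_0>\dots>\alpha_N=0,\qquad 0=\beta_0<\dots<\beta_N=b .$$

It is the union, over $j=1,\dots,N$, of

- the vertical segment $\alpha=\alpha_{j-1}$, $\beta_{j-1}\le\beta\le\beta_j$, on which we require $g_k>0$;
- the horizontal segment $\beta=\beta_j$, $\alpha_j\le\alpha\le\alpha_{j-1}$, on which we require $g_{k+1}>0$.

**LEMMA 1.** *After interchanging coordinates 1 and 3 if necessary, there are numbers $0<a_k\le b_k\le\rho/2$ and staircases from $a_kv_k$ to $b_{k+1}v_{k+1}$ for all $k$ modulo 6.*

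*Proof.* In the $k$-th quadrant, $g_k$ and $g_{k+1}$ are nonnegative, and their sum is positive away from the origin. Moreover, $g_k>0$ on the open half-axis $\beta=0$, and $g_{k+1}>0$ on the open half-axis $\alpha=0$.

Given $B\in(0,\rho/2]$, choose $A\in(0,\rho/2]$ such that $g_{k+1}>0$ on $[0,A]\times\{B\}$. We claim that for every $a\in(0,A]$ there is a staircase from $av_k$ to some $bv_{k+1}$ with $b\le B$.

Choose $\beta'\in(0,B)$ with $g_k>0$ on $\{a\}\times[0,\beta']$, and begin with this segment. Divide $[0,a]\times[\beta',B]$ by a grid so fine that on each closed cell one of $g_k,g_{k+1}$ is positive throughout. From the lower right corner of a cell, go up its right side if $g_k>0$ on the cell. Otherwise go left along its bottom. On reaching $\beta=B$, go left. The path ends on $\alpha=0$, which proves the claim.

Choosing the bounds $A$ backwards from $k=6$ to $k=1$, we obtain $r_1,\dots,r_7\in(0,\rho/2]$ and staircases from $r_kv_k$ to $r_{k+1}v_{k+1}$ for $k=1,\dots,6$. If $r_7\ge r_1$, we are done.

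Otherwise traverse all six paths backwards. A staircase read backwards, with its two coordinates exchanged, is again a staircase. The reversed chain starts at $r_7v_1$ and ends at the farther point $r_1v_1$. Finally, reversing the cyclic order of the $v_k$ amounts to interchanging coordinates 1 and 3. □

Let $\Lambda$ be the closed polygon formed by these staircases and the segments $[a_k,b_k]v_k$. It does not contain the origin. Let $c>0$ be a lower bound for the speeds required to be positive on the staircases, and for $g_k$ on $[a_k,b_k]v_k$. Let $D\ge c$ bound $\|g\|$ on $\Lambda$, and let $\bar N$ bound the six numbers $N$. Fix $\delta>0$ with

$$7\bar N\delta D/c<1/4. \tag{5}$$

For the $k$-th staircase put $\tau_j=1+3j\delta$ and $\zeta_k=\tau_N+\delta^2$. Then $1+\delta<\zeta_k<9/8$. Choose $C^\infty$ functions on $\mathbb R$ as follows.

- $q_{k+1}$ is nondecreasing, has range $[0,b_{k+1}]$, and equals $\beta_j$ on $[\tau_j-\delta,\tau_j+\delta]$ for $0\le j\le N$.
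- $p_k$ is nonincreasing. It falls from $b_k$ to $a_k$ on $[1/2,1]$, and from $\alpha_{j-1}$ to $\alpha_j$ on the *short interval* $[\tau_j,\tau_j+\delta^2]$ for $1\le j\le N$. Elsewhere it is locally constant.
- $\sigma$ is nondecreasing with values in $[0,1]$. It is constant on $(-\infty,-3]$ and on $[0,\infty)$, and $\sigma'=1/4$ on $[-2,-1/4]$.

For $u\in\mathbb R^3$ define

$$z_k=u_k+\delta\sigma(u_{k+1}),\qquad H_k=\frac{p_k(z_k)\,q_k(u_{k-1})}{b_k},\qquad G(u)=\sum_{k=1}^6H_kv_k .$$

Then $G$ is $C^\infty$, its Jacobian is bounded, and $\|G\|_\infty\le\rho/2$.

**LEMMA 2.** *All principal minors of the Jacobian $J$ of $-G$ are nonnegative.*

*Proof.* We have $G_k=H_k-H_{k+3}$. This function is nondecreasing in $u_{k-1}$ and nonincreasing in $u_k$ and $u_{k+1}$. Since $u_0=-u_3$ and $u_4=-u_1$, the entries of $J$ are nonnegative on and above the diagonal, and nonpositive below it. Hence the principal minors of orders one and two are nonnegative. So is every term of $\det J$, except possibly $J_{12}J_{23}J_{31}$.

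These three entries come from the derivatives $\partial H_k/\partial u_{k+1}$. Such a derivative is nonzero only if $u_{k-1}>0$, $u_k>0$ and $u_{k+1}<0$. The positive numbers among $u_1,\dots,u_6$ are then exactly $u_{k-2},u_{k-1},u_k$, and this determines $k$. Thus at most one of the three entries is nonzero. □

An *$\eta$-solution* is a Lipschitzian curve satisfying $\|\dot u-g(G(u))\|\le\eta$ almost everywhere. Put $\gamma=\frac12\operatorname{dist}(0,\Lambda)$ and define the compact sets

$$C_0=\{u:\ \|u\|_\infty\le5/2,\ \|G(u)\|\ge\gamma\},$$

$$K_k=\{u:\ |u_k|\le\tfrac18,\ \ -2\le u_{k+1}\le-\tfrac34,\ \ u_{k-1}\le\tfrac32,\ \ z_{k-1}\ge\zeta_{k-1}+\tfrac{\delta}{20}\}.$$

Each $K_k$ has nonempty interior and is disjoint from $K_{k+1}$.

**LEMMA 3.** *There is $\eta>0$ such that every $\eta$-solution starting in $K_1$ remains in $C_0$.*

*Proof.* Since $z_k-\delta\le u_k\le z_k$, the point

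$$p_k(z_k)v_k+q_{k+1}(u_k)v_{k+1} \tag{6}$$

always lies on $\Lambda$. More precisely:

- it lies on $[a_k,b_k]v_k$ if $z_k\le1$;
- it lies on a horizontal segment if $z_k$ is in a short interval;
- it lies on a vertical segment for all other $z_k\in[1,\zeta_k]$;
- it equals $b_{k+1}v_{k+1}$ if $z_k\ge\zeta_k$.

Consider the open set

$$\Omega_k=\{u:\ u_k>-1,\ u_{k+1}<1/4,\ z_{k-1}>\zeta_{k-1}\}\supset K_k.$$

On $\Omega_k$ we have $u_{k-1}>1$, $q_k(u_{k-1})=b_k$ and $p_{k+1}(z_{k+1})=b_{k+1}$. The factor $q$ vanishes in $H_{k+2},H_{k+3},H_{k+4}$, and the factor $p$ vanishes in $H_{k-1}$. Hence $G(u)$ equals (6).

Along an exact solution in $\Omega_k$, therefore, $u_{k-1}$ is constant and $u_k,u_{k+1}$ are nondecreasing. The solution stays in $\Omega_k$ as long as $u_{k+1}<1/4$. An exact solution starting in $K_k$ passes through three stages.

*Stage 1: $z_k<1$.* Here $u_{k+1}$ is constant and $\dot u_k\ge c$. This stage lasts at most $2/c$.

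*Stage 2: $1\le z_k<\zeta_k$.* As long as $u_{k+1}\le-1/2$, we have $\dot z_k=\dot u_k+\delta\dot u_{k+1}/4$. This is at least $c\delta/4$ in the short intervals and at least $c$ elsewhere. The time spent in this way is at most

$$\frac{\bar N\delta^2}{c\delta/4}+\frac{3\bar N\delta}{c}=\frac{7\bar N\delta}{c}.$$

By (5), $u_{k+1}$ increases by less than $1/4$ in that time. So $z_k$ reaches $\zeta_k$ while $u_{k+1}<-1/2$.

*Stage 3: $z_k\ge\zeta_k$.* Now $u_k$ is constant and at most $\zeta_k$, while $\dot u_{k+1}\ge c$. Within time $2/c$ we reach $u_{k+1}=0$, and then $z_k\ge\zeta_k+\delta/16$.

At that moment $u_{k+2}=-u_{k-1}\in[-3/2,-1)$. Thus every exact solution from $K_k$ enters the interior of $K_{k+1}$ within time $5/c$. Until then it satisfies $\|u\|_\infty\le2$ and $G(u)\in\Lambda$, so it lies in the interior of $C_0$.

The field $g\circ G$ is bounded and continuous. Any $\eta$-solution can therefore be continued for all time by an exact solution. By the Arzelà–Ascoli theorem, a sequence of $\eta$-solutions from $K_k$ with $\eta\to0$ has a subsequence converging uniformly on $[0,5/c]$ to an exact solution.

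Consequently, for small $\eta$ and every $k$, each $\eta$-solution from $K_k$ reaches $K_{k+1}$ without leaving $C_0$. The durations of these passages are bounded below by a positive constant. Repeating the argument proves the lemma. □

We use the Gale–Nikaido theorem in the following form [5, 14]. If the Jacobian of $F:\mathbb R^n\to\mathbb R^n$ is everywhere a $P$-matrix, then for $x\ne x'$ some $i$ satisfies $(x_i-x_i')(F_i(x)-F_i(x'))>0$. We include a proof of the uniform version for completeness.

**LEMMA 4.** *If $F$ is continuously differentiable and its Jacobians lie in a compact set of $P$-matrices, then $F$ is a uniform $P$-function.*

*Proof.* Let $L$ be a Lipschitz constant of $F$. Choose $\ell>0$ such that every matrix within distance $\ell\sqrt n$ of the compact set is a $P$-matrix.

For $h=x-x''\ne0$, subtract from $F$ the linear map $\ell\operatorname{sgn}(h)h^T/\|h\|$ and apply the quoted theorem. We obtain an index $i$ with

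$$h_i\ne0,\qquad \operatorname{sgn}(h_i)\,(F_i(x)-F_i(x''))>\ell\|h\|. \tag{7}$$

Now let $\Delta=\|x-x'\|>0$ and $\theta=\ell/(2\sqrt n(\ell+L))$. Put $x_i''=x_i$ if $|x_i-x_i'|<\theta\Delta$, and $x_i''=x_i'$ otherwise. Then $\|x'-x''\|\le\theta\sqrt n\Delta$. The index in (7) satisfies $|x_i-x_i'|\ge\theta\Delta$ and

$$\operatorname{sgn}(x_i-x_i')\,(F_i(x)-F_i(x'))\ge\ell\Delta-(\ell+L)\theta\sqrt n\Delta=\ell\Delta/2 .$$

Hence $F$ has modulus $\theta\ell/2$. □

We can now prove the first main result.

**PROPOSITION 2.** *Let $n\ge3$, and let the rule $d$ satisfy the sign condition at some $\bar x>0$. Then there exist a $C^\infty$, globally Lipschitzian uniform $P$-function $F$, a compact set $C$ not containing the solution of the NCP, a nonempty open set $U\subset C$, and $\bar t>0$ with the following property. Every trajectory of (3) starting in $U$ remains in $C$, and so does every sequence*

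$$x^{\nu+1}=x^\nu+t_\nu\,d(x^\nu,F(x^\nu)),\qquad x^0\in U,\quad 0\le t_\nu\le\bar t. \tag{8}$$

*Moreover, $d$ is not a descent rule for $F$.*

*Proof.* For $r,\epsilon>0$, write $\xi=(x-\bar x)/r$ and $u=(\xi_1,\xi_2,\xi_3)$, and set

$$F(x)=(-G(u),0)+\epsilon\xi .$$

By Lemma 2, the Jacobians of $F$ lie in a compact set of $P$-matrices. By Lemma 4, $F$ is a uniform $P$-function.

Take $r$ and $\epsilon$ so small that the following hold whenever $\|\xi\|_\infty\le3$:

- $x>0$ and $\epsilon\|\xi\|<\gamma$;
- $(x,F(x))$ lies in the region of (4);
- the first three components of $d(x,F(x))$ form a vector within $\eta/2$ of $g(G(u))$.

Let $C$ be defined by $u\in C_0$ and $|\xi_j|\le1$ for $j>3$. Let $U$ be defined by $u\in\operatorname{int}K_1$ and $|\xi_j|<1$ for $j>3$. On $C$ we have $x>0$ and $F(x)\ne0$, so $C$ contains no solution.

Consider a trajectory from $U$, for as long as $\|\xi\|_\infty\le3$. By (4), $|\xi_j|$ does not increase for $j>3$. In the time variable $t/r$, the curve $u$ is an $\eta$-solution. Lemma 3 shows that the trajectory remains in $C$.

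For (8), join successive iterates by segments. Choose $\bar t$ so small that each step from $C$ has length at most $1/2$ in the variable $\xi$, and that $g\circ G$ varies by at most $\eta/2$ along it. Such a step preserves $|\xi_j|\le1$ for $j>3$, by (4). If $x^0,\dots,x^\nu\in C$, the $u$-component of the polygon up to $x^{\nu+1}$ is an $\eta$-solution. Hence $x^{\nu+1}\in C$.

Finally, let $Z$ be the set of points from which some trajectory stays in $C$ for all positive time. It is nonempty, and it is compact by the Arzelà–Ascoli theorem. Any continuous $\Theta$ attains its minimum over $Z$. From a minimizer there is a trajectory that stays in $Z$, and $\Theta$ cannot strictly decrease along it. □

## 3. The Nonexistence of Merit Functions

We now remove the sign condition. The next lemma shows that violating it along a curve makes a solution unstable.

**LEMMA 5.** *Let $\bar x>0$, and let $\Gamma:(0,s_0]\to\mathbb R^n$ be a $C^1$ curve with $\Gamma(s)\to0$ as $s\to0$. Suppose that, for some $i$,*

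$$|\Gamma_i(s)|=s,\qquad \Gamma_i(s)\,d_i(\bar x,\Gamma(s))>0\quad\text{for all }s.$$

*Then there is a continuous uniform $P$-function $F$, locally Lipschitzian away from $\bar x$, with $F(\bar x)=0$, such that some point other than $\bar x$ is reached by trajectories that avoid $\bar x$ and start arbitrarily close to it. In particular, $d$ is not a descent rule for $F$.*

*Proof.* The uniform $P$-property is preserved by permuting coordinates, and by reversing the signs of $x_i-\bar x_i$ and $F_i$ together. So we may assume that $\Gamma_1(s)=s$ and $s_0\le1$. We also move $\bar x$ to the origin and put $\Gamma(0)=0$.

Let $D$ bound $\|d(x,\Gamma(s))\|$ for $\|x\|\le1$, and put $c(s)=\frac12d_1(0,\Gamma(s))$. By uniform continuity on each interval $[s,s_0]$, there is a nondecreasing function $r:(0,s_0]\to(0,1]$ such that

$$d_1(x,\Gamma(s))\ge c(s)\quad\text{for }\|x\|\le r(s).$$

Choose a $C^1$ function $M$ on $(0,s_0]$ with $M(0+)=0$, $M'\ge1$ and $M\ge2\|\Gamma\|$. Then choose a continuous nondecreasing function $\epsilon$ on $[0,s_0]$, positive for $s>0$, such that

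$$6D\epsilon\le r,\qquad 64D^2(M'+\|\Gamma'\|)^2\epsilon\le c. \tag{9}$$

This is possible because the required upper bounds are bounded away from zero on each $[s,s_0]$.

By Peano's theorem, the problem

$$X'(s)=\epsilon(s)\,d(X(s),\Gamma(s)),\qquad X(0)=0,$$

has a solution on $[0,s_0]$. It satisfies $\|X(s)\|\le D\int_0^s\epsilon\le r(s)$, and hence $X_1'\ge\epsilon c>0$ for $s>0$.

We construct $F$ with $F(X(s))=\Gamma(s)$ by mapping nested boxes to nested boxes. Put

$$m_1=X_1,\quad M_1(s)=s,\qquad m_j(s)=2D\int_0^s\epsilon,\quad M_j=M\quad(j>1).$$

Let $\psi_j(s,\cdot)$ be an increasing bijection from $[-M_j(s),M_j(s)]$ onto $[-m_j(s),m_j(s)]$, chosen as follows. For $j=1$ it is linear. For $j>1$ it is piecewise affine with a single interior node, which sends $\Gamma_j(s)$ to $X_j(s)$. For $s>s_0$, keep the interior nodes fixed and continue all $m_j,M_j$ with derivative one.

For $s\le s_0$, the slopes of $\psi_j(s,\cdot)$ are at most $3m_j/M_j\le6D\epsilon\le1$. They remain at most one for $s>s_0$.

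Between two moving nodes $(y^{(1)},x^{(1)})$ and $(y^{(2)},x^{(2)})$, the derivative $\partial_s\psi_j$ is a convex combination of the two numbers $\partial_sx^{(a)}-(\text{slope})\,\partial_sy^{(a)}$. Hence $|\partial_s\psi_j|\le\kappa(s)$, where

$$\kappa=8D\epsilon\,(M'+\|\Gamma'\|)\ \text{ on }(0,s_0],\qquad\kappa=1\ \text{ beyond }s_0.$$

On $(0,s_0]$ we have $m_l'M_l'\ge\epsilon c$ for all $l$. So (9) gives

$$\kappa^2\le m_l'M_l'\qquad(l=1,\dots,n), \tag{10}$$

and this also holds beyond $s_0$.

For $x\ne0$ let $s(x)=\max_jm_j^{-1}(|x_j|)$, and define $F$ by

$$x_j=\psi_j(s(x),F_j(x)),\qquad F(0)=0 .$$

Then $F$ is continuous, and it is locally Lipschitzian away from $0$. Also $s(X(s))=s$ and $F(X(s))=\Gamma(s)$.

To verify the uniform $P$-property, it suffices by continuity to take $x,x'\ne0$. Let $s=s(x)\ge s'=s(x')$, and put $B=\int_{s'}^s\kappa$ and $\Delta=\|x-x'\|_\infty$. The bounds on $\psi_j$ give

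$$x_j-x_j'=\theta_j\,(F_j(x)-F_j(x'))+E_j,\qquad 0\le\theta_j\le1,\quad|E_j|\le B.$$

*Case 1: $\Delta\ge2B$.* An index $j$ with $|x_j-x_j'|=\Delta$ satisfies $(x_j-x_j')(F_j(x)-F_j(x'))\ge\Delta^2/2$.

*Case 2: $\Delta<2B$.* Choose $l$ with $x_l=\pm m_l(s)$. Then $F_l(x)=\pm M_l(s)$ with the same sign. By the Cauchy–Schwarz inequality and (10),

$$(x_l-x_l')(F_l(x)-F_l(x'))\ge\big(m_l(s)-m_l(s')\big)\big(M_l(s)-M_l(s')\big)\ge B^2\ge\Delta^2/4 .$$

Thus $F$ is a uniform $P$-function, and $\bar x$ solves its NCP.

In the time variable $t=\int_0^s\epsilon$, the curve $X$ restricted to any $[s_1,s_0]$ with $s_1>0$ is a trajectory. It avoids $0$ and ends at $X(s_0)$. A decreasing merit function would satisfy $0<\Theta(X(s_0))\le\Theta(X(s_1))$. The right side tends to zero with $s_1$, a contradiction. □

Call a rule *tame* if, for each $x>0$, the map $y\mapsto d(x,y)$ is definable in an o-minimal structure on some ball about $y=0$. This includes semialgebraic rules. It also includes every rule given by a finite formula in arithmetic operations, $\max$, $\min$, real powers, $\exp$ and $\log$.

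We need two facts from [19]. A point in the closure of a definable set is the limit, as $s\to0^+$, of a definable curve in that set. A definable function of one variable is $C^1$ on some interval $(0,s_0)$, with derivative positive, negative or zero throughout.

**PROPOSITION 3.** *Let $n\ge3$ and let $d$ be a tame rule. There is a continuous uniform $P$-function $F$, locally Lipschitzian except possibly at the solution $x^*$ of the NCP, for which $d$ is not a descent rule. For this $F$, the point $x^*$ is not globally asymptotically stable for (3).*

*Proof.* We distinguish three cases.

*Case 1: $d(\bar x,y)=0$ for some $\bar x>0$ and $y\ne0$.* For $F(x)=x-\bar x+y$, the point $\bar x$ is a rest point of (3) and is not a solution.

*Case 2: for some $\bar x>0$ and some $i$, the origin is in the closure of $\{y:y_id_i(\bar x,y)>0\}$.* Choose a definable curve in this set that tends to the origin. Its $i$-th component is nonzero and tends to zero, so its derivative does not vanish near the end. Parametrize the curve by the absolute value of this component, and apply Lemma 5.

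*Case 3: neither of the above holds.* The relatively closed sets

$$E_\nu=\{x>0:\ y_id_i(x,y)\le0\text{ for all }i\text{ and all }\|y\|_\infty\le1/\nu\},\qquad\nu=1,2,\dots,$$

cover the open orthant. By Baire's theorem, one of them has an interior point $\bar x$. Since Case 1 is excluded, $d$ satisfies the sign condition at $\bar x$. Now apply Proposition 2. □

**REMARK.** As noted in Section 1, the single tame rule (2) is a descent rule for all strongly monotone functions of the same regularity. Tameness and the non-Lipschitzian point are used only in Case 2. We do not know whether either can be dispensed with there.

## 4. The Convergence of Graded Directions

We finally show that Proposition 2 cannot be strengthened in several natural ways. Put $R(x)=\min(x,F(x))$, taken componentwise. Following the idea of separated speeds in [4, 11], consider

$$\dot x_i=-\epsilon(t)^{\,i-1}R_i(x),\qquad i=1,\dots,n, \tag{11}$$

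where $\epsilon(t)\ge0$ is continuous.

**LEMMA 6.** *Let $F$ be an $L$-Lipschitzian uniform $P$-function with modulus $\lambda$ and solution $x^*$. There are $\mu,\epsilon_0>0$, depending only on $n,L,\lambda$, and a Lipschitzian function $V$ bounded above and below by positive multiples of $\|x-x^*\|$, such that along (11)*

$$\dot V\le-\tfrac{\mu}{2}\,\epsilon(t)^{n-1}V$$

*for almost every $t$ with $\epsilon(t)\le\epsilon_0$.*

*Proof.* The difference $R_i(x)-R_i(x')$ lies between $x_i-x_i'$ and $F_i(x)-F_i(x')$. An index realizing the uniform $P$-inequality for $F$ satisfies $|x_i-x_i'|\ge(\lambda/L)\|x-x'\|$. Hence $R$ is a uniform $P$-function with modulus $\mu=\min(\lambda,\lambda^2/L^2)$. It has Lipschitz constant $L'=L+1$. Put $\kappa=L'/\mu$.

A continuous uniform $P$-function on $\mathbb R^i$ is injective and proper, and hence bijective by invariance of domain. Therefore, for $0\le i\le n$, there is a unique point $\pi^i(x)$ that agrees with $x$ in the coordinates $j>i$ and satisfies $R_1=\dots=R_i=0$. In particular $\pi^0(x)=x$ and $\pi^n(x)=x^*$.

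Put $h_i(x)=x_i-\pi^i_i(x)$. Apply the uniform $P$-inequality for $R$ to the pair $\pi^i(x),\pi^i(x')$, where only indices $j>i$ can contribute. This gives

$$\|\pi^i(x)-\pi^i(x')\|\le\kappa\max_{j>i}|x_j-x_j'|, \tag{12}$$

with the empty maximum read as zero. Apply it next to $\pi^{i-1}(x),\pi^i(x)$, where only the index $i$ can contribute. This gives

$$h_iR_i(\pi^{i-1})\ge\mu h_i^2,\qquad\|\pi^{i-1}-\pi^i\|\le\kappa|h_i|. \tag{13}$$

Define

$$V=\max_i\theta^i|h_i|,\qquad\theta=\frac{\mu}{4n\kappa L'}<1 .$$

By (12), $V$ is Lipschitzian, and $V(x^*)=0$. By (13), $\|x-x^*\|\le n\kappa\theta^{-n}V$.

Consider a time at which $V>0$, $\epsilon\le1$, and $V$ and all $h_j$ are differentiable along the solution. Let $i$ attain the maximum. Then $|h_j|\le\theta|h_i|$ for $j<i$, so (13) yields

$$\operatorname{sgn}(h_i)R_i(x)\ge\mu|h_i|-L'\|x-\pi^{i-1}\|\ge\tfrac34\mu|h_i| .$$

By (11) and (12),

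$$\Big|\frac{d}{dt}\pi^i_i(x)\Big|\le\kappa\epsilon^iL'\|x-x^*\|\le n\kappa^2L'\theta^{-n}\epsilon^i|h_i| .$$

The last expression is at most $\frac14\mu\epsilon^{i-1}|h_i|$ when $\epsilon\le\epsilon_0:=\theta^{n+1}/\kappa$. Hence $\dot V\le-\frac\mu2\epsilon^{i-1}V\le-\frac\mu2\epsilon^{n-1}V$. Where $V=0$, its derivative vanishes whenever it exists. □

**PROPOSITION 4.** *Let $F$ be an $L$-Lipschitzian uniform $P$-function with modulus $\lambda$ and solution $x^*$.*

*(i) The point $x^*$ is locally asymptotically stable for the rule*
$$d_i(x,y)=-\|\min(x,y)\|^{i-1}\min(x_i,y_i).$$
*This rule is semialgebraic, satisfies the sign condition, and does not depend on $F$.*

*(ii) If $0<\epsilon\le\epsilon_0(n,L,\lambda)$, then $d_i(x,y)=-\epsilon^{i-1}\min(x_i,y_i)$ is a descent rule for $F$, and all its trajectories converge to $x^*$.*

*(iii) With $\epsilon(t)=(1+t)^{-1/n}$, which does not depend on $F$, all solutions of (11) converge to $x^*$.*

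*Proof.* For (i), take $\epsilon(t)=\|R(x(t))\|$ in Lemma 6. This quantity is comparable to $V$. On a small sublevel set of $V$ we therefore have $\dot V\le-c'V^n$ for some $c'>0$. Part (ii) is immediate from the lemma. For (iii), solutions exist for all time because $R$ is Lipschitzian. Eventually $\epsilon(t)\le\epsilon_0$, and $\int_0^\infty\epsilon(t)^{n-1}dt=\infty$. □

Proposition 2 applies to the rule in (i). Its conclusion therefore cannot be obtained by an argument local to the solution.

**REMARK.** The restriction $n\ge3$ in Proposition 2 is also necessary. This follows from a classical planar argument; compare [12]. Let $n=2$, let $F$ be a Lipschitzian uniform $P$-function, and take $d=-\min(x,y)$. The only rest point of (3) is $x^*$. A trajectory confined to a compact set not containing $x^*$ would yield a periodic orbit, by the Poincaré–Bendixson theorem. But $\partial R_i/\partial x_i\ge\min(1,\lambda)$ almost everywhere, so the divergence theorem excludes periodic orbits.
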